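\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{\bf\Large A Stable Markov Switching Component GARCH Process\\ Need Not Be a Function of Its Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether the volatility of the Markov switching component GARCH model is determined by the past shocks and regimes. We assume Gaussian shocks, positive coefficients and transition probabilities, distinct GARCH coefficients in the large-shock components, and a second moment stability condition. The stationary solution is then unique and geometrically mixing, and its volatility is a function of the past returns. Nevertheless the answer can be negative for any number of regimes. If the intercepts of the small-shock components of any such model are multiplied by a sufficiently large number $B$, stability is preserved, but the law of a return given all shocks and regimes has no atoms. The reason is that the Lyapunov exponent of the volatility recursion becomes positive, of exact order $\log\log B/\log B$. Under the same assumptions, the shocks and regimes determine the process if and only if this exponent is nonpositive.
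\medskip

\noindent{\it Keywords}: Component GARCH models, Markov switching, Causal solution, Lyapunov exponent, Stability.
\smallskip

\noindent{\it Mathematics Subject Classification:} 62M10, 60J05, 37H15.
\end{abstract}

\section{Introduction}
Stationary GARCH processes are usually constructed as functions of their past shocks. Such solutions are called causal. They were obtained for linear GARCH models by Nelson \cite{nelson} and Bougerol and Picard \cite{bp}, for the Markov switching model of Haas, Mittnik and Paolella \cite{haas} by Liu \cite{liu}, and for contractive nonlinear recursions by Straumann and Mikosch \cite{sm}. Causality is what allows volatility to be attributed to past news, and it is the starting point of the dependence measures of Wu \cite{wu}. Markov chain methods (e.g.\ Meitz and Saikkonen \cite{ms}) give stationarity without addressing it.

Alemohammad, Rezakhah and Alizadeh \cite{ara} introduced the Markov switching component GARCH (MS-CGARCH) model, building on Ding and Granger \cite{dg}, Lubrano \cite{lubrano} and Bauwens and Storti \cite{bs}. Each regime has one GARCH component for large shocks and one for small shocks, mixed by a weight that depends on the last absolute return. The weight acts on the intercepts too. Thus a larger return can lower the next variance, while the stability matrix of the model does not involve the intercepts at all. This suggests asking whether a stable MS-CGARCH process is a function of its shocks.

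Recursions without a causal solution go back to Tsirelson's equation (see Yano and Yor \cite{yy}). The closest work in time series is that of Doukhan and Truquet \cite{dt}. They give discontinuous scalar autoregressions with no causal solution. For smooth scalar autoregressions they show that a positive Lyapunov exponent prevents almost sure merging of paths. They note that this does not exclude causality, and they ask whether a negative exponent implies it. For random diffeomorphisms, the link between the exponent and the motion of two points is due to Le Jan \cite{lejan}, Baxendale and Stroock \cite{bst} and Baxendale \cite{bax}. Goverse, Homburg and Lamb \cite{ghl} treat all three signs of the exponent for circle maps without critical points, and name higher dimensions and critical points as further problems. The opposite defect, a volatility that cannot be recovered from the returns, was studied by Sorokin \cite{sorokin}.

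In this paper we prove that every MS-CGARCH model satisfying assumptions (A1)--(A3) below loses causality when its small-shock intercepts are made large enough (Theorem \ref{main}). Under these assumptions, therefore, no restriction on the transition matrix, the slopes and the ARCH and GARCH coefficients can guarantee causality. We know of no earlier GARCH model that has been proved to be stable but not causal. We also show that causality holds exactly when the top Lyapunov exponent is nonpositive (Theorem \ref{crit}). For this model, that decides both points left open in \cite{dt}, and the zero exponent as well. In contrast to \cite{ghl}, the state space is noncompact and of arbitrary dimension, the maps may have critical points, and one scalar shock drives all coordinates. To bound the exponent we use the noise to average over critical points, as do Lian and Stenlund \cite{ls} and Blumenthal, Xue and Young \cite{bxy}. Their maps expand at most steps, whereas ours expand strongly only at a vanishing fraction of them.

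Section 2 gives the model and the assumptions. Section 3 treats forecasting, stability and the criterion for causality. Section 4 proves the loss of causality, and Section 5 contains concluding comments.

\section{Markov Switching Component GARCH Model}
Let $\{\eps_t\}$ be iid standard normal shocks and let $\{Z_t\}$ be an independent stationary Markov chain on $\{1,\dots,K\}$, $K\ge1$, with transition probabilities $p_{ij}$. The model of \cite{ara} is
\begin{equation}\label{model}
y_t=\eps_t\sqrt{H_{t,Z_t}},\qquad H_{t+1,j}=F_j(H_{t,j},|y_t|),
\end{equation}
where, with $w_j(y)=\tanh(\gamma_jy/2)$,
\[
F_j(h,y)=w_j(y)(a_{0j}+a_{1j}y^2+a_{2j}h)+(1-w_j(y))(b_{0j}+b_{1j}y^2+b_{2j}h).
\]
Collecting terms, we write
\[
F_j(h,y)=\omega_j(y)+\alpha_j(y)y^2+\beta_j(y)h=\Omega_j(y)+\beta_j(y)h .
\]
Put $\bar\alpha_j=\max(a_{1j},b_{1j})$ and $\bar\beta_j=\max(a_{2j},b_{2j})$. Let $\bar{\bf C}$ be the $K^2\times K^2$ matrix whose block $(k,j)$ is $p_{jk}(\bar\alpha{\bf e}_j^{\top}+\operatorname{diag}\bar\beta)$, where ${\bf e}_j$ is the $j$th unit vector. Throughout the paper we assume:
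\begin{itemize}
\item[(A1)] all $a_{ij}$, $b_{ij}$, $\gamma_j$ and $p_{ij}$ are positive;
\item[(A2)] $a_{21},\dots,a_{2K}$ are distinct;
\item[(A3)] the spectral radius of $\bar{\bf C}$ is less than one.
\end{itemize}
Condition (A3) is the stability condition of \cite{ara}, written with the larger coefficient of each pair. It holds if $\bar\alpha_j+\bar\beta_j<1$ for all $j$, and it implies $\beta^*:=\max_j\bar\beta_j<1$. The simulation design and both empirical fits in \cite{ara} satisfy (A1)--(A3).

Solutions are nonanticipative. That is, given $\F_t=\sigma(H_s,Z_{s-1},\eps_{s-1}:s\le t)$, the variables $\eps_t$ and $Z_t$ are independent with laws $N(0,1)$ and $p_{Z_{t-1},\cdot}$. Then $X_t=(H_t,Z_{t-1})$ is a Markov chain, with $H_t\in[h_0,\infty)^K$ and $h_0=\min_j\min(a_{0j},b_{0j})$. A stationary solution is \emph{causal} if $H_0$ is a.s.\ a measurable function of $(\eps_t,Z_t)_{t<0}$. Let
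\[
\mathcal S=\sigma(\eps_t,Z_t:t\in\mathbb Z).
\]
The law of $(H_s)_{s\le t}$ given $\mathcal S$ depends only on the shocks and regimes before $t$.

We use the maximum norm $|\cdot|$ and its operator norm, and put $V=1+|H|$. The positive constants $c,C$ and $\varrho<1$ may change from line to line, and $\asymp$ means equality up to such constants. Two standard facts will be needed.
\begin{itemize}
\item[(F1)] Consider a locally uniformly bounded family of holomorphic functions on a connected neighborhood of a compact interval $I$, whose closure does not contain the zero function. Then, for some $C,\kappa>0$, every member $q$ satisfies $\operatorname{Leb}\{y\in I:|q(y)|\le\eta\}\le C\eta^\kappa$ for all $\eta>0$. Indeed, by the theorems of Montel and Hurwitz, $q$ is on $I$ a monic polynomial of bounded degree times a function uniformly bounded away from zero.
\item[(F2)] If $T$ and $T'$ have the same law and $E(T'-T)^-<\infty$, then $E(T'-T)=0$. This follows by truncation and monotone convergence.
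\end{itemize}

\section{Statistical Properties of the Model}
\subsection{Forecasting}
Since $\beta_j\le\beta^*<1$, iteration of \eqref{model} shows that every stationary solution satisfies
\begin{equation}\label{series}
H_{t,j}=\sum_{k\ge1}\Omega_j(|y_{t-k}|)\prod_{i=1}^{k-1}\beta_j(|y_{t-i}|).
\end{equation}
So the regime variances used in forecasting are always functions of the past returns, and an error in their initial value decays geometrically. The returns and regimes therefore determine the shocks. Our question concerns the converse.

\subsection{Stability}
As in \cite{ara}, the stacked vectors ${\bf m}_t=(E[H_t1_{Z_t=k}\mid\F_0])_{k\le K}$ satisfy ${\bf m}_{t+1}\le\bar{\bf C}{\bf m}_t+\bar\omega{\bf 1}$, where $\bar\omega=\max_j\max(1,a_{0j},b_{0j})$. Hence
\begin{equation}\label{drift}
E[V_n\mid\F_0]\le C\varrho^nV_0+C\bar\omega,
\end{equation}
with $C,\varrho$ depending only on $\bar{\bf C}$.

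Put $x_t=(\log H_{t,j})_j$. Then $x_{t+1}=f_t(x_t)$ for a map $f_t$ determined by $(\eps_t,Z_t)$. With $z=Z_t$, $y=|y_t|$ and $H=H_t$, its Jacobian $J_t$ at $x_t$ is given by
\begin{equation}\label{jac}
(J_ts)_j=\frac{\beta_j(y)H_js_j+\frac12y\,\partial_yF_j(H_j,y)\,s_z}{F_j(H_j,y)}.
\end{equation}
Repeated application of $y\partial_y$ and $h\partial_h$ to $F_j$ gives functions that are $O(F_j)$. So the first and second derivatives of $f_t$ are bounded by a deterministic constant. We write $J^{(n)}=J_{n-1}\cdots J_0$.

A prime on $H$, $x$ or $V$ refers to a second path driven by the same shocks and regimes, and $\Delta_t=x'_t-x_t$. The maps $f_t$ need not be injective, so we first bound the chance of a near collision.

\begin{lemma}\label{collapse}
For every $p\ge1$ and all initial states with $\Delta_0\ne0$,
\[
E\big|\log(|\Delta_1|/|\Delta_0|)\big|^p\le C_p(V_0+V'_0),\qquad E(\log^+\|J_0^{-1}\|)^p\le C_pV_0 .
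\]
\end{lemma}
\begin{proof}
Fix $Z_0=z$ and $e=|\eps_0|$, and omit the time index $0$. The derivative of $h\mapsto F_z(h,e\sqrt h)$ is $\Psi(e\sqrt h,h)$, where
\begin{equation}\label{psi}
\Psi(y,h)=\beta_z(y)+\tfrac12y\beta_z'(y)+\frac{y\Omega_z'(y)}{2h}.
\end{equation}
Let $h=\max(H_z,H'_z)$, $\theta_0=\min(H_z,H'_z)/h$ and $Y=e\sqrt h$. Then $H'_{1,z}-H_{1,z}=q(Y)(H'_z-H_z)$, where $q(Y)$ is the average of $\Psi(Y\sqrt\theta,\theta h)$ over $\theta\in[\theta_0,1]$.

We have $\Psi\ge\min(a_{2z},b_{2z})-C(y+y^3)\exp(-\gamma_zy)$. So $\Psi\ge-C$ everywhere, and $\Psi\ge c$ for $y$ larger than a constant $y^*$. The proportion of $\theta\in[\theta_0,1]$ with $Y\sqrt\theta\le y^*$ is at most $(y^*/Y)^2$. Hence $q(Y)\ge c/2$ for $Y$ larger than a constant $Y^*$. The functions $q$ are holomorphic and locally uniformly bounded on $|\operatorname{Im}Y|<\pi/\gamma_z$, and $q(0)=b_{2z}$. The density of $Y$ is at most $h_0^{-1/2}$. Applying (F1) on $[0,Y^*]$ gives $P(|q(Y)|\le\eta)\le C\eta^\kappa$, uniformly in the initial states.

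Put $\bar V=(1+e^2)(V+V')$. For $j\neq z$,
\[
\big|H'_{1,j}-H_{1,j}-\beta_j(e\sqrt{H'_z})(H'_j-H_j)\big|\le C\bar V|H'_z-H_z| .
\]
Solving this triangular system and passing to logarithmic coordinates gives
\[
|\Delta_0|\le C\bar V^2(1+1/|q(Y)|)\,|\Delta_1|.
\]
Together with $|\Delta_1|\le C|\Delta_0|$ this proves the first bound. The second follows in the same way with $\theta_0=1$.
\end{proof}

In particular $J_t$ is a.s.\ invertible. For $s_0\neq0$ let $s_{t+1}=J_ts_t$, and let $[s_t]$ be the line spanned by $s_t$.

\begin{theorem}\label{erg}
The chain $\widehat X_t=(X_t,[s_t])$ has a unique invariant probability $\nu$. Moreover $\nu(V)<\infty$ and, for every initial state and every measurable $g$ with $|g|\le V^{1/2}$,
\begin{equation}\label{geo}
|Eg(\widehat X_n)-\nu(g)|\le C\varrho^nV_0^{1/2}.
\end{equation}
Consequently \eqref{model} has a stationary solution, unique in law, which has finite variance and is geometrically $\beta$-mixing.
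\end{theorem}
\begin{proof}
We use Harris' theorem in the form of \cite{hm}. If a kernel $Q$ satisfies $QW\le W/2+C_0$ for a function $W\ge1$, and dominates a fixed nonzero measure on $\{W\le R\}$ for some $R>4C_0$, then it has a unique invariant probability and converges to it geometrically in the $W$-weighted total variation norm. By \eqref{drift}, the first condition holds with $W=V^{1/2}$ and a fixed $C_0$ for all high powers of our kernel. It remains to minorize all high powers on a given compact set.

For this we use the control method of \cite[Chapter 7]{mt}. Given the regimes, the absolute returns have a positive continuous joint density, so they may be treated as controls. It is convenient to replace $s$ by $v=(H_js_j)_j$, which evolves by
\[
v_j\longmapsto\beta_j(y)v_j+\frac{y\,\partial_yF_j(H_j,y)}{2H_z}\,v_z .
\]
From now on let $z$ be the index of the smallest $a_{2j}$.

\emph{An attracting state.} Keep the regime equal to $z$ and the control equal to a large constant $y$. Then $H_{t,j}\to H_j^*=\Omega_j(y)/(1-\beta_j(y))$. The coordinate $v_z$ is multiplied at each step by $\Psi(y,H_{t,z})$, which is positive for large $y$. Since $\Psi(y,H_z^*)\to1$ as $y\to\infty$, we may assume $\Psi(y,H_z^*)>\beta^*$. The ratios $v_j/v_z$ then obey convergent, eventually contracting affine recursions. So $(H_t,[v_t])$ tends to a fixed limit $(H^*,[v^*])$ with $v^*_z=1$, locally uniformly in initial states with $v_z\ne0$. If $v_z=0$, one preliminary step in a regime $k$ with $v_k\neq0$ makes $v_z\ne0$.

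\emph{Full rank.} Start from $(H^*,v^*)$, stay in regime $z$, and let $n=2K$. We claim that the map from the $n$ controls to $(H_n,v_n)$ has a nonzero Jacobian determinant somewhere. If every $w_j$ is replaced by $1$, this determinant becomes a rational function of the controls. Along a ray to infinity in $(0,\infty)^n$ the replacement changes it by an exponentially small amount. It is therefore enough to prove the claim for $w_j\equiv1$.

In that case use the controls $\theta_t=y_t^2/H_{t,z}$, and put $\Lambda=\operatorname{diag}(a_{2j})$ and $a_i=(a_{ij})_j$. Then
\[
H_{t+1}=a_0+(\Lambda+\theta_ta_1{\bf e}_z^\top)H_t,\qquad v_{t+1}=(\Lambda+\theta_ta_1{\bf e}_z^\top)v_t .
\]
The determinant is a polynomial in $\theta$, and we evaluate it at $\theta=0$. With $\bar h=a_{0z}/(1-a_{2z})>0$,
\[
\frac{\partial H_{n,j}}{\partial\theta_t}=a_{1j}a_{2j}^{n-1-t}\big(\bar h+(H^*_z-\bar h)a_{2z}^t\big),\qquad
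\frac{\partial v_{n,j}}{\partial\theta_t}=a_{1j}a_{2j}^{n-1-t}a_{2z}^t .
\]
Row operations reduce this to the Vandermonde matrix with nodes $1/a_{2j}>1$ and $a_{2z}/a_{2j}\le1$. These are distinct by (A2), which proves the claim.

By the implicit function theorem, the $n$-step kernel dominates a fixed nonzero measure on a neighborhood of $(H^*,z,[v^*])$. By the first step, this neighborhood is reached from a compact set at any sufficiently large fixed time, with probability bounded below over the set. This is the required minorization. Finally, \eqref{drift} extends \eqref{geo} from multiples of one power to all $n$, and gives $\nu(V)<\infty$.
\end{proof}

\subsection{Causality}
The top Lyapunov exponent of the stationary solution is
\[
\lambda=\lim_{n\to\infty}n^{-1}E\log\|J^{(n)}\| .
\]
Let $\ell(X,[s])=E[\log(|J_0s|/|s|)\mid X_0=X]$. Lemma \ref{collapse} gives $|\ell|\le CV^{1/2}$. By the laws of large numbers for Harris chains and for martingales, $n^{-1}\log|J^{(n)}s|\to\nu(\ell)$ a.s.\ for each $s\ne0$, and this sequence is bounded in $L^2$. Taking $s={\bf e}_1,\dots,{\bf e}_K$ shows that $\lambda=\nu(\ell)$.

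As in the two-point method of \cite{bst,bax}, we correct the logarithm of the distance so that its drift becomes almost constant. By \eqref{geo} the limit
\begin{equation}\label{U}
U(X,s)=\lim_{n\to\infty}\big(E[\log|J^{(n)}s|\mid X_0=X]-n\lambda\big)
\end{equation}
exists, with error at most $C\varrho^nV^{1/2}$. It satisfies
\begin{equation}\label{harm}
\big|U(X,s)-\log|s|\big|\le CV^{1/2},\qquad E[U(X_1,J_0s)\mid X_0]=U(X_0,s)+\lambda .
\end{equation}
The expectations in \eqref{U} are continuous by uniform integrability, so $U$ is continuous for $s\neq0$. For two distinct paths put
\[
\xi_t=U(X_{t+1},\Delta_{t+1})-U(X_t,\Delta_t),\qquad d(X_0,x'_0)=E[\xi_0\mid X_0,x'_0],
\]
and set $d=\lambda$ when $x_0'=x_0$.

\begin{lemma}\label{pair}
We have $E[\xi_0^2\mid X_0,x_0']\le C(V_0+V_0')$. If $|\Delta_0|=e^{-R}$ with $R$ larger than a constant, then $|d-\lambda|\le CV_0R^{-2}$. The function $d$ is continuous.
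\end{lemma}
\begin{proof}
All expectations here are for fixed initial states. The first bound follows from Lemma \ref{collapse}, \eqref{drift} and \eqref{harm}. Next we show that
\begin{equation}\label{mod}
|U(X,s')-U(X,s)|\le CV^{1/2}R^{-2}\qquad\text{if }|s'-s|\le e^{-R}|s|,\ R\ge1.
\end{equation}
Take $n=\lceil\sqrt R\rceil$ and $\chi=\log(\|J^{(n)}\|\,\|(J^{(n)})^{-1}\|)$. By Lemma \ref{collapse}, $E\chi^{12}\le Cn^{12}V$, so $E\chi^6\le CR^3V^{1/2}$. The quantity $\big|\log(|J^{(n)}s'|/|J^{(n)}s|)\big|$ is at most $Ce^{-R/2}$ if $\chi\le R/2$, and is always at most $\chi+1$. Its mean is therefore at most $Ce^{-R/2}+CR^{-5}E\chi^6$. With the error bound in \eqref{U}, this gives \eqref{mod}.

By \eqref{harm}, $d-\lambda$ is the mean of $T=U(X_1,\Delta_1)-U(X_1,J_0\Delta_0)$. Taylor's formula gives
\[
|\Delta_1-J_0\Delta_0|\le C_1e^{-R}\|J_0^{-1}\|\,|J_0\Delta_0| .
\]
On the event $C_1\|J_0^{-1}\|\le e^{R/2}$, \eqref{mod} yields $|T|\le CV_1^{1/2}R^{-2}$. The complement has probability at most $CV_0R^{-4}$, and $ET^2\le CV_0$ because $V_0'\le eV_0$. The Cauchy--Schwarz inequality gives the second bound. That bound gives continuity of $d$ on the diagonal. Off the diagonal, continuity follows from that of $U$ and from the first bound.
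\end{proof}

\begin{theorem}\label{crit}
Assume (A1)--(A3). The stationary solution is causal if and only if $\lambda\le0$. If $\lambda>0$, the conditional laws of $y_t$ and of each $H_{t,j}$ given $\mathcal S$ a.s.\ have no atoms.
\end{theorem}
\begin{proof}
Let $\{H_t\}$ and $\{H'_t\}$ be two copies of the stationary solution that are conditionally independent given $\mathcal S$. The pair is stationary and nonanticipative, and $\F_t$ now includes both copies. The number $P(H_0=H'_0)$ is the expected sum of the squared atoms of the law of $H_0$ given $\mathcal S$. It equals one exactly in the causal case. By Lemma \ref{collapse}, the event $\{H_t\ne H_t'\}$ a.s.\ does not depend on $t$.

\emph{The case $\lambda>0$.} Consider another pair $(\tilde H_t,\tilde H'_t)_{t\ge0}$ driven by common shocks and regimes. Start it from two independent draws from the stationary law of $H_0$ given $Z_{-1}$. This law has no atoms, since $F_j$ is analytic and nonconstant in $y$. So $\tilde H_0\ne\tilde H_0'$ a.s. Given $Z_{-1}$ and $(\eps_t,Z_t)_{0\le t<n}$, the variables $\tilde H_n,\tilde H'_n$ are independent, and each has the conditional law of $H_n$. Shifting time by $n$ and using martingale convergence, we obtain
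\begin{equation}\label{weak}
(\tilde H_n,\tilde H'_n,Z_{n-1})\Longrightarrow(H_0,H_0',Z_{-1}).
\end{equation}
Both marginals are stationary, so the $\tilde\xi_n$ are bounded in $L^2$. By Lemma \ref{pair},
\[
E\tilde\xi_n\longrightarrow Ed(X_0,x'_0)=\lambda P(H_0=H_0')+E[\xi_0;H_0\ne H_0'] .
\]
The last term is zero by (F2). On the other hand,
\[
\frac1n\sum_{t<n}\tilde\xi_t=\frac{U(\tilde X_n,\tilde\Delta_n)-U(\tilde X_0,\tilde\Delta_0)}n
\]
is bounded in $L^2$, and its positive part tends to zero in probability because $U(X,\Delta)\le C(V+V')$. Hence $\lambda P(H_0=H_0')\le0$, and $P(H_0=H_0')=0$.

To pass to single coordinates, suppose that $H_{1,j}=H'_{1,j}$. Outside a null event, the analytic function
\[
e\mapsto F_j(H_{0,j},e\sqrt{H_{0,Z_0}})-F_j(H'_{0,j},e\sqrt{H'_{0,Z_0}})
\]
then vanishes identically. Taking $e=0$ gives $H_{0,j}=H'_{0,j}$, and letting $e\to\infty$ shows that the two returns at time $0$ agree. By induction all earlier returns agree, so $H_1=H_1'$ by \eqref{series}. Thus $P(H_{1,j}=H'_{1,j})=0$ for each $j$, and the two returns at time $1$ also differ a.s. This proves the assertion about atoms.

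\emph{The case $\lambda\le0$.} Suppose that $P(H_0\ne H_0')>0$, and condition on this invariant event. Put $R_t=-\log|\Delta_t|$ and $W_t=-U(X_t,\Delta_t)$, and note that $R_{t+1}\ge R_t-C$. Choose a large $V_*$, with $P(V_0\le V_*)>0$, and then a large $N$, so that:
\begin{itemize}
\item[(a)] $E[V_N\mid\F_0]\le\frac12\max(V_0,V_*)$;
\item[(b)] $P(V_N\le V_*,\ W_N\ge W_0+1\mid\F_0)\ge c$ whenever $V_0\le V_*$ and $R_0\ge0$.
\end{itemize}
Property (a) follows from \eqref{drift}. For (b), a zero shock acts by the contraction $H_j\mapsto b_{0j}+b_{2j}H_j$, and $W-R$ is bounded on $\{V\le V_*\}$. So $N$ zero shocks achieve (b) with a margin. The $N$-step map and its derivative are continuous in the shocks, so $N$ sufficiently small shocks achieve it too.

Let $\tau$ be the first positive multiple of $N$ with $V_\tau\le V_*$. On $\{V_0\le V_*\}$, (a) gives $E[V_t;\tau>t\mid\F_0]\le C\varrho^t$. Suppose also that $R_0$ is large. Lemma \ref{pair} and the Cauchy--Schwarz inequality give $E[|\xi_t|;\tau>t\mid\F_0]\le C\varrho^{t/2}$. For $t\le cR_0$ we have $R_t\ge R_0/2$, so $E[\xi_t\mid\F_t]\le CV_tR_0^{-2}$, because $\lambda\le0$. We use the latter bound for $t\le cR_0$ and the former for larger $t$. Summation gives
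\begin{equation}\label{almost}
E[W_\tau-W_0\mid\F_0]\ge-CW_0^{-2}.
\end{equation}

Following Lamperti \cite{lamperti}, we absorb this error by a strictly convex test function. Let $\Phi(W)=W-\sqrt W$ for $W\ge W_*$, and $\Phi(W)=\Phi(W_*)$ otherwise, with $W_*$ large. This function is convex, nondecreasing and $1$-Lipschitz. If $W_0>W_*$, then
\[
\Phi(W_\tau)-\Phi(W_0)\ge\Phi'(W_0)(W_\tau-W_0)+cW_0^{-3/2}1_{\{W_\tau\ge W_0+1\}} .
\]
By (b) and \eqref{almost}, the right side has positive conditional mean when $W_*$ is large. If $W_0\le W_*$, the left side is nonnegative. In both cases it is at least $-C\tau$, which is integrable.

The first return map of the $N$-step shift preserves $P(\cdot\mid V_0\le V_*)$. So (F2) forces $P(V_0\le V_*,W_0>W_*)=0$. But a long run of small shocks takes any pair of states into this set with positive probability. This contradicts stationarity, and hence $H_0=H_0'$ a.s.
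\end{proof}

\begin{remark}\label{ordered}
If $a_{ij}\ge b_{ij}$ for all $i,j$, the solution is causal.
\end{remark}
\begin{proof}
In this case $F_j$ is nondecreasing in both arguments, and the monotone scheme of Loynes \cite{loynes} applies. Started from $h_0{\bf 1}$ at time $-n$, the value at time $0$ increases with $n$, and it is bounded by the stationary $H_0$. The limit is a causal stationary solution. By Theorem \ref{erg} the stationary law is unique.
\end{proof}

\section{Loss of Causality}
We now replace every $b_{0j}$ by $Bb_{0j}$ and keep the other parameters fixed. This does not affect (A1)--(A3). Put $L=\log B$. In this section $B$ is large, the process is stationary, and no constant depends on $B$.

The mechanism is as follows. Volatility decays until a return of size $O(L)$ occurs, and this happens once in about $L$ steps. Such a return raises the log-variance to roughly $L-\gamma_j|y_t|$, which multiplies a relative perturbation by about $L$. Between these times the perturbation is nearly preserved, provided that its coordinates do not cancel. Most of the work is to control such cancellations.

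Since $1-w_j\asymp w_j'\asymp e^{-\gamma_jy}$, we have
\begin{equation}\label{size}
F_j(H_j,y)\asymp H_j+y^2+Be^{-\gamma_jy},\qquad H_{t,j}\ge cL^2,\qquad E|H_t|\le CB .
\end{equation}
The second relation follows from the first, and the third from \eqref{drift}. Also
\begin{equation}\label{dF}
y\,\partial_yF_j=y(\alpha_jy^2)'+G_j\,yw_j',\qquad G_j=a_{0j}-Bb_{0j}+(a_{2j}-b_{2j})H_j .
\end{equation}
Let $M=3/\min_j\gamma_j$ and $\delta=1/(4\max_j\gamma_j)$, and define
\[
A_t=\{|y_t|\le ML\},\qquad D_t=\{\delta L/2\le|y_t|\le\delta L,\ |H_t|\le\sqrt B\}.
\]
We call $t$ \emph{calm} if $A_t$ occurs. Given $\F_t$ and $Z_t$, the density $\varphi_t$ of $|y_t|$ is decreasing, and \eqref{size} shows that
\begin{equation}\label{flat}
\varphi_t(y)\asymp H_{t,Z_t}^{-1/2}\asymp P(A_t\mid\F_t,Z_t)/L\qquad(0\le y\le ML).
\end{equation}

\subsection{Frequency of calm times}
\begin{lemma}\label{freq}
We have $P(A_t)\le C/L$ and $P(D_t)\ge c/L$.
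\end{lemma}
\begin{proof}
Let $k=\lfloor\theta L\rfloor$, where $\theta>0$ is a small constant, and put $p^*=P(A_0\cap A_1^c\cap\dots\cap A_k^c)$.

\emph{Upper bound.} If $|y_0|\le\delta L$, all coordinates of $H_1$ exceed $cB^{3/4}$. As the $\beta_j$ are bounded below, all coordinates of $H_1,\dots,H_k$ exceed $\sqrt B$. The conditional probability of a calm time among $1,\dots,k$ is then at most $CkLB^{-1/4}\le1/2$. By \eqref{flat}, it follows that $p^*\asymp P(A_0)$. The shifts by $0,\dots,k$ of the event defining $p^*$ are disjoint, so $p^*\le1/(k+1)$. This proves the first bound.

\emph{Lower bound.} At a time that is not calm, $\omega_j(|y_t|)\le C$. The computation that gave \eqref{drift} therefore gives
\[
E\big[|H_n|;A_0^c\cap\dots\cap A_{n-1}^c\big]\le C\varrho^nB+C .
\]
For a suitable $n\asymp L$ the right side is bounded. Since $|H_n|\ge cL^2$, we get $nP(A_0)\ge1/2$, and so $p^*\ge c/L$. By stationarity we also have
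\[
p^*=P(A_0^c\cap\dots\cap A^c_{k-1}\cap A_k).
\]

Let $Q_t=\max_jH_{t,j}/\min_jH_{t,j}$. If $t$ is not calm, then $F_j\asymp H_j+y^2$, so $Q_{t+1}\le C_1Q_t$. If in addition $Z_t$ indexes a largest coordinate of $H_t$ and $|\eps_t|\ge1$, then $Q_{t+1}\le C_1$. This additional event has probability at least $c$ given $\F_t$. So on $A_0^c\cap\dots\cap A_{k-1}^c$, outside an event of probability $(1-c)^k$, we have $Q_k\le C_1^k\le B^{1/4}$. If $Q_k\le B^{1/4}$ and $|H_k|>\sqrt B$, then $P(A_k\mid\F_k)\le CLB^{-1/8}$. Therefore
\[
P(A_k,\ |H_k|\le\sqrt B)\ge p^*-(1-c)^k-CLB^{-1/8}\ge c/L,
\]
and \eqref{flat} completes the proof.
\end{proof}

\subsection{Growth of a perturbation}
We measure a perturbation by its \emph{smallest} coordinate, $m(s)=\min_j|s_j|$.

\begin{lemma}\label{step}
Let $s$ be $\F_t$-measurable with $m(s)>0$, and put $g=\log(m(J_ts)/m(s))$. Then, conditionally on $\F_t$ and $Z_t$,
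\[
Eg^-\le C,\qquad E[g^-;A_t]\le CP(A_t),\qquad Eg^+\ge(\log L-C)P(D_t).
\]
\end{lemma}
\begin{proof}
Fix $j$ and drop it from the coefficients. By \eqref{jac} and \eqref{dF}, $(J_ts)_j=\beta N/F$, where
\[
N(y)=c_1+c_2\phi(y)+c_3\psi(y),\qquad\phi=\frac{yw'}\beta,\qquad\psi=\frac{y(\alpha y^2)'}\beta,
\]
and $c_1=H_js_j$, $c_2=Gs_z/2$, $c_3=s_z/2$. The functions $\phi,\psi$ do not depend on $B$. Together with their first two derivatives, they are asymptotic to positive multiples of $ye^{-\gamma y}$ and $y^2$. So there is a constant $y_*\ge1$ such that, for $y\ge y_*$,
\begin{equation}\label{shape}
-y\phi'\ge\phi>0,\qquad y\psi'\ge\psi>0,\qquad y^2\phi''\ge\phi,\qquad y^2\psi''\ge\psi .
\end{equation}
Put $S=|c_1|+|c_2|\phi+|c_3|\psi$ on this range.

\emph{Size without cancellation.} We have $B\le C(|G|+H_j)$, and $ye^{-\gamma y}$ is bounded. Hence $S\ge c\,m(s)(H_j+y^2+Bye^{-\gamma y})$. On $D_t$ we have $Be^{-\gamma y}\ge B^{3/4}$. Comparison with \eqref{size} gives
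\begin{equation}\label{nocancel}
\beta S/F\ge c\,m(s)\quad\text{for }y\ge y_*,\qquad\beta S/F\ge cL\,m(s)\quad\text{on }D_t .
\end{equation}

\emph{Cancellation for $y\ge y_*$.} We claim that, for $Y\ge y_*$ and $\eta\le1/8$,
\begin{equation}\label{sub}
\operatorname{Leb}\{y\in[Y,2Y]:|N|\le\eta S\}\le CY\sqrt\eta .
\end{equation}
We may assume $c_3>0$. Suppose first that $c_2\le0$. Then $N=N_+-N_-$ and $S=N_++N_-$, where $N_+=c_1^++c_3\psi$ and $N_-=c_1^-+|c_2|\phi$. If $N_-\equiv0$, the set is empty. Otherwise, since one of $c_1^\pm$ is zero, \eqref{shape} shows that $\log(N_+/N_-)$ has derivative at least $1/y$. This logarithm is $O(\eta)$ on the set, which therefore has measure $O(Y\eta)$.

Suppose next that $c_2>0$. Then $T=c_2\phi+c_3\psi$ is convex, and the set is contained in $\{|T-|c_1||\le4\eta|c_1|\}$. Within $[Y,2Y]$ the latter consists of at most two intervals. On each of them $T''\ge|c_1|/(8Y^2)$, while $T$ varies by at most $8\eta|c_1|$. Their lengths are thus $O(Y\sqrt\eta)$, and \eqref{sub} is proved.

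It follows that $\zeta_j=\log(S/|N|)\ge0$ satisfies $\int_{y_*}^Y\zeta_j\,dy\le CY$ for all $Y\ge y_*$. A decreasing density is a mixture of uniform densities on intervals $[0,Y]$. Using this and \eqref{flat}, we obtain
\begin{equation}\label{zeta}
E[\zeta_j;\,|y_t|\ge y_*,\ \Gamma]\le CP(\Gamma)
\end{equation}
when $\Gamma$ is the whole space, $A_t$ or $D_t$.

\emph{The range $y\le y_*$.} The functions $1,\phi,\psi$ are holomorphic near $[0,y_*]$. They are linearly independent, since they vanish at $0$ to orders $0,1,2$. Applying (F1) to $N/\max_i|c_i|$ gives $\int_0^{y_*}\log^-|N/c_1|\,dy\le C$. On this range $\beta|c_1|/F\ge c\,m(s)/B$. Hence
\[
\int_0^{y_*}\log^-\big(|(J_ts)_j|/m(s)\big)\,dy\le CL .
\]
By \eqref{flat}, this range contributes at most $CP(A_t)$ to $Eg^-$.

For $y\ge y_*$, \eqref{nocancel} gives $g\ge-C-\sum_j\zeta_j$, and on $D_t$ it gives $g\ge\log L-C-\sum_j\zeta_j$. The three assertions now follow from \eqref{zeta}.
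\end{proof}

\begin{theorem}\label{main}
Take any MS-CGARCH model satisfying (A1)--(A3), with any $K\ge1$, and replace each $b_{0j}$ by $Bb_{0j}$. There are positive constants $c,C,B_0$ such that, for all $B\ge B_0$,
\[
c\,\frac{\log\log B}{\log B}\le\lambda\le C\,\frac{\log\log B}{\log B}.
\]
For these $B$, the unique stationary solution has finite variance and is geometrically $\beta$-mixing, but it is not causal. The law of $y_t$ given all shocks and regimes a.s.\ has no atoms.
\end{theorem}
\begin{proof}
Call $t$ \emph{regular} if it is not calm and $|H_t|\le B^2$. By Lemma \ref{freq} and \eqref{size}, $t$ is irregular with probability at most $C/L$. At a regular time $e^{-\gamma_jy}\le B^{-3}$, so \eqref{dF} gives
\begin{equation}\label{reg}
\tfrac12y\,\partial_yF_j=\alpha_jy^2+O(1),\qquad F_j=\alpha_jy^2+\beta_jH_j+O(1).
\end{equation}
Thus $J_t$ is then a nonnegative matrix with row sums $1+O(L^{-2})$.

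\emph{Upper bound for $\lambda$.} By \eqref{size} and \eqref{dF}, $\|J_t\|\le CL$ at all times. Hence
\[
\lambda\le E\log\|J_0\|\le CL^{-2}+CL^{-1}\log(CL).
\]

\emph{Lower bound for $\lambda$.} Let $s_0={\bf 1}$, $s_{t+1}=J_ts_t$ and $g_t=\log(m(s_{t+1})/m(s_t))$. By Lemma \ref{step} and induction, $\log m(s_t)$ is integrable. Call $t$ \emph{mixed} if the coordinates of $s_t$ do not all have the same sign. If $t$ is regular and not mixed, then $t+1$ is not mixed and $g_t\ge-CL^{-2}$.

One large shock restores a common sign. Indeed, suppose that $z=Z_t$ maximizes $H_{t,j}|s_{t,j}|$ and that $\eps_t^2\ge2/\min_j\min(a_{1j},b_{1j})$. This has probability at least $c$ given $\F_t$. If $t$ is also regular, then by \eqref{reg}
\[
\tfrac12y\,\partial_yF_j\,|s_{t,z}|\ge\tfrac12\alpha_j\eps_t^2H_{t,z}|s_{t,z}|>\beta_jH_{t,j}|s_{t,j}| .
\]
By \eqref{jac}, every coordinate of $s_{t+1}$ then has the sign of $s_{t,z}$. Therefore
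\[
P(t+1\text{ is mixed})\le(1-c)P(t\text{ is mixed})+C/L .
\]
Time $0$ is not mixed, so $P(t\text{ is mixed})\le C/L$ for all $t\ge0$.

The event that $t$ is mixed or $|H_t|>B^2$ belongs to $\F_t$. So Lemmas \ref{freq} and \ref{step} give
\[
Eg_t^-\le CL^{-2}+CP(A_t)+CP(t\text{ is mixed or }|H_t|>B^2)\le\frac CL,\qquad Eg_t^+\ge\frac{c(\log L-C)}L .
\]
Since $\|J^{(n)}\|\ge m(s_n)$, we conclude that $\lambda\ge(c\log L-C)/L$. This is the required bound for large $B$. The remaining assertions follow from Theorems \ref{erg} and \ref{crit}.
\end{proof}

\begin{remark}\rm
The constants of this section can be chosen locally uniformly in the other parameters, so the noncausal parameters contain an open set. The simplest example has one regime and two components that differ only in their intercepts:
\[
H_{t+1}=1+0.1\,y_t^2+0.8\,H_t+\frac{2(B-1)}{1+e^{|y_t|}} .
\]
It is causal for $0<B\le1$ by Remark \ref{ordered}, and it is not causal for large $B$. By \eqref{weak}, two simulations with the same random numbers and independent stationary starting values merge in probability in the first case. In the second, their difference has a limit law with no mass at zero.
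\end{remark}

\section{Conclusion}
Stability, invertibility and causality are different properties of the MS-CGARCH model. Under (A1)--(A3) the first two always hold, and the third holds exactly when $\lambda\le0$. Raising the small-shock intercepts leaves the stability matrix unchanged but eventually makes $\lambda$ positive. The regime variances can then still be computed from past returns, although the complete record of standardized shocks and regimes does not determine any return.

We have not computed the threshold $B_0$. Our noncausal models have $b_{0j}$ much larger than $a_{0j}$, whereas the estimates in \cite{ara} have $b_{0j}<a_{0j}$, and we do not claim that those fits are noncausal. For a fitted model satisfying (A1)--(A3), Theorem \ref{crit} reduces the question to the sign of $\lambda$, which is consistently estimated by $n^{-1}\log\|J^{(n)}\|$ along one simulated path.

\end{document}
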